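# Kernel Bayes Smoothing without State–Observation Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric kernel Bayes smoother is trained on two samples: transitions of the hidden state, and states paired with their observations. We ask whether an unlabelled observation sequence can replace the pairs. We consider stationary chains whose transition density is bounded above and away from zero. For a dense $G_\delta$ set of smooth densities on a cube, and for almost every finite transition matrix, the dynamics and the law of the observations determine *every* measurement process, even one that emits a single noisy bit. We construct a smoother that is consistent, uniformly in the horizon, whenever a Lipschitz transition density has this property.

We then determine the cost of discarding the pairs. For finite state and observation spaces, near almost every transition matrix, the minimax error from $l$ transitions and $n$ unlabelled observations has order $n^{-1/6}+l^{-1/2}$. On a cube, with known dynamics and Lipschitz binary measurements, the minimax error for the Laplacian kernel is always at least $\exp(-C\sqrt{\log n})$. An arbitrarily small, possibly discontinuous, perturbation of any continuous transition density achieves $\exp(-c\sqrt{\log n})$.

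## 1 Introduction

Tracking, robot localization and many scientific tasks require estimating the hidden state of a dynamical system from a record of measurements. When no tractable model is available, kernel mean methods learn one from examples. Such methods include the kernel Bayes filter [8], the kernel Monte Carlo filter [12], and the nonparametric kernel Bayes smoother (nKB-smoother) of Nishiyama et al. [14].

All three need state–observation pairs. Nishiyama et al. note that hidden-state data cannot be avoided if both processes are learned by regression. Their formulation, however, keeps the transition sample separate from the measurement sample, and the two have different costs. Transitions can come from a simulator. Pairs require ground truth to be recorded alongside the sensor, and must be collected again whenever the sensor changes.

In this paper we keep the transitions and replace the pairs by raw sensor output. The sensor may be discontinuous, noisy in an unknown way, and far from injective. We call the dynamics *self-calibrating* if no two different sensors produce the same output law. Under the standing assumptions of Section 2, we prove four results.

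- Generic dynamics are self-calibrating (Theorem 3.1). The exceptional set of dynamics does not depend on the sensor, and no sensor is excluded.
- For Lipschitz transition densities, self-calibration is necessary and sufficient for learning the smoother of every sensor without pairs (Theorem 3.2).
- On finite spaces, the minimax rate near almost every transition matrix is $n^{-1/6}+l^{-1/2}$ (Theorem 3.3).
- On a cube, the best rate that any known dynamics allows for Lipschitz binary sensors is $\exp(-\Theta(\sqrt{\log n}))$ (Theorem 3.4). Pairs give a polynomial rate in the same setting.

Earlier identification results restrict the sensor. Finite hidden Markov models are identifiable up to relabelling when transitions and emissions are jointly generic [16, 2]. Smoothing from unlabelled data is consistent for finitely many states with linearly independent emission laws [5]. For continuous states, identification is known under injectivity conditions [11] or additive noise [9]. Kernel spectral methods [18] need no hidden states, but do not express their inferences in the coordinates of the state.

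The closest work with known dynamics is scenery reconstruction, which recovers a colouring up to a shift from a random walk on a cycle, finite abelian group or torus [13, 7, 10]. From this work we borrow the idea of separating eigenvalues in temporal correlations. An et al. [3] estimate an observation function by matching moments against a known state model.

The exponent $1/6$ reflects the need for third moments, as in multi-reference alignment [15] and two-state hidden Markov models [1]. Here we show that third moments suffice uniformly over all sensors, for any number of states. Our continuous lower bound is related to the parameter counting of Sharan et al. [17], and uses the Borsuk–Ulam theorem as in nonlinear approximation [6].

Proofs are given in the supplementary materials.

## 2 Preliminaries: State Space Models and Kernel Means

**Dynamics:** The state space $\mathcal X$ is either $[0,1]^d$ or a set of $S\ge2$ points. Let $dx$ be its uniform probability measure and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(dx)$. Throughout, a *transition density* satisfies
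$$\int p(x,y)\,dy=1,\qquad \kappa\le p\le1/\kappa\quad\text{for some }\kappa>0 .$$
We write $Ph(x)=\int p(x,y)h(y)\,dy$. The chain $(X_t)$ is stationary, with marginal density $\mu$.

**Sensors:** A *sensor* is any Markov kernel $G$ from $\mathcal X$ to a standard Borel space $\mathcal Z$ with at least two points. Given the states, the observations $Z_t\sim G(X_t,\cdot)$ are independent. The law of $(Z_t)$ is the *output law*.

**Words:** A binary sensor is described by $f(x)=G(x,\{1\})$. Let $M_f$ denote multiplication by $f$. For gaps $g_i\ge1$,
$$\Pr(Z_0=Z_{g_1}=\dots=Z_{g_1+\dots+g_j}=1)=\langle\mu,M_fP^{g_1}M_f\cdots P^{g_j}M_f1\rangle. \tag{1}$$
A *word* is an expression of this form in which each power of $P$ may be replaced by a polynomial in $P$ without constant term. The words determine the output law and are determined by it.

**Smoothing kernel means:** Let $k_{\mathcal X}$ be a continuous characteristic kernel with $k_{\mathcal X}(x,x)\le1$ and RKHS $\mathcal H$. As in [14], the target is
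$$m_{X_t|z_{1:T}}=\mathbb E[k_{\mathcal X}(\cdot,X_t)\mid Z_{1:T}=z_{1:T}].$$

**Data and risk:** The learner receives $l$ i.i.d. transitions with density $J(x,y)=\mu(x)p(x,y)$. Independently, it receives one observation sequence of length $n$. Its risk on an independent test sequence is
$$\mathcal R=\sup_{1\le t\le T<\infty}\mathbb E\,\big\|\hat m_{X_t|Z_{1:T}}-m_{X_t|Z_{1:T}}\big\|_{\mathcal H}.$$

## 3 Kernel Bayesian Smoothing without Pairs

### 3.1 Self-Calibrating Dynamics

We call $P$ *self-calibrating* if any two sensors with the same output law under $P$ satisfy $G(x,\cdot)=G'(x,\cdot)$ for almost every $x$. It suffices to check binary sensors, since one can apply the binary case to $G(\cdot,A)$ for $A$ in a countable generating algebra.

For finite state spaces we give an explicit criterion. Suppose that $P=R\,\mathrm{diag}(1,\lambda_1,\dots,\lambda_{S-1})R^{-1}$, where column $0$ of $R$ is the constant vector $1$. Put
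$$F(a)=R^{-1}\mathrm{diag}(a)R .$$
We call $P$ *regular* if its eigenvalues are distinct and nonzero and the linear forms $F_{00},F_{\omega_1},\dots,F_{\omega_{S-1}}$ on $\mathbb C^S$ are independent in each of the following cases:

- **(A)** $\omega_k\in\{(0,k),(k,0),(k,k)\}$ for every $k\ge1$;
- **(B)** for some $j\ge1$, $\omega_k\in\{(k,0),(j,k)\}$ for every $k\ge1$;
- **(C)** for some $j\ge1$, $\omega_k\in\{(0,k),(k,j)\}$ for every $k\ge1$.

**Theorem 3.1.**

*(a) Let $\mathcal X=[0,1]^d$ and $r\in\{0,1,\dots,\infty\}$. Among $C^r$ transition densities, with the $C^r$ topology, the self-calibrating ones form a dense $G_\delta$ set.*

*(b) Let $\mathcal X$ be finite. The regular matrices form an open set of full Lebesgue measure among positive stochastic matrices. Each is self-calibrating, and the laws of triples of observations already determine the sensor.*

The basic mechanism is a cancellation. If $Q$ is a rank-one spectral projector of $P$, then $QM_fQ=\operatorname{tr}(QM_f)\,Q$. The ratio of two words therefore gives a *linear* measurement of $f$. The work lies in obtaining enough such measurements for all sensors at once, including those for which denominators vanish.

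### 3.2 The Smoothers

**Finite spaces.** For $a\in\mathbb R^S$ write $\bar a=a-\langle\mu,a\rangle$, and define
$$\Phi_P(a)=\Big(\langle\mu\bar a,P^s\bar a\rangle,\ \langle\mu\bar a,P^s(\bar aP^u\bar a)\rangle\Big)_{1\le s,u\le S-1}.$$
For $a=G(\cdot,\{z\})$, these are centred second and third moments of the sequence $1\{Z_t=z\}$.

> **Algorithm 1** (finite $\mathcal X$ and $\mathcal Z$)
>
> 1. Estimate $\hat P$ from the transition counts, each increased by one. Let $\hat\mu$ be its stationary density.
> 2. For each $z$, compute its frequency $\hat c_z$ and the empirical centred moments $\hat\Phi_z$.
> 3. Let $\hat a_z$ minimize $|\Phi_{\hat P}(a)-\hat\Phi_z|$ over $a\in[-1,1]^S$ with $\langle\hat\mu,a\rangle=0$.
> 4. Run the forward–backward recursion with $\hat\mu$, $\hat P$ and the likelihoods $\max(0,\hat c_z+\hat a_z)$, obtaining weights $w^{(t)}$.
>
> **Return:** $\sum_x w^{(t)}_xk_{\mathcal X}(\cdot,x)$.

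Here and below, a likelihood that vanishes almost everywhere is replaced by $1$.

**General sensors on a cube.** Fix nested finite partitions that generate the $\sigma$-field of $\mathcal Z$. Let $[z]_j$ be the cell of $z$ in the $j$th partition. Enumerate as $A_1,A_2,\dots$ the events that prescribe the cells, in one partition, of an initial block of observations. Choose the order so that $A_i$ involves at most $i$ observations.

For models $\theta=(p,G)$ and $\theta'$, with output laws $\nu$ and $\nu'$, set
$$\Delta(\theta,\theta')=\|J-J'\|_1+\sum_i2^{-i}|\nu(A_i)-\nu'(A_i)|.$$
For a value $w$ of the window $([Z_s]_j)_{|s|\le j}$, let $V(w)=\mathbb E_\theta[k_{\mathcal X}(\cdot,X_0)1\{\text{window}=w\}]$, and set
$$d_j(\theta,\theta')=\sum_w\big(\|V(w)-V'(w)\|_{\mathcal H}+|\nu(w)-\nu'(w)|\big).$$
These pseudometrics are separable, so we can fix a countable set $\Theta_0$ of models that is dense for all of them jointly.

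> **Algorithm 2** ($\mathcal X=[0,1]^d$, arbitrary $\mathcal Z$, $N=\min(n,l)$)
>
> 1. Estimate $J$ by a histogram with $\lceil N^{1/(4d)}\rceil$ bins per axis. Estimate each $\nu(A_i)$ by its sliding frequency, or by $0$ if the record is too short.
> 2. Let $\mathcal C$ be the set of models in $\Theta_0$ at $\Delta$-distance less than $1/\log N$ from these estimates.
> 3. Let $\hat\jmath$ be the largest $j\le N$ for which $\mathcal C$ has $d_j$-diameter at most $1/j$.
>
> **Return:** the kernel mean of $X_t$, under the first model in $\mathcal C$, given the cells $[z_s]_{\hat\jmath}$ with $|s-t|\le\hat\jmath$ and $1\le s\le T$. Return $0$ if this is undefined.

### 3.3 Computational Cost

Algorithm 1 computes its counts and moments in $O(l+nS^2|\mathcal Z|)$ operations and smooths a test sequence in $O(TS^2)$. Step 3 is a polynomial least-squares problem whose size is independent of $n$, $l$ and $T$. We do not claim that it can be solved in time polynomial in $S$. Algorithm 2 establishes what is statistically possible and is not intended as a practical procedure.

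### 3.4 Consistency and Optimal Rates

**Theorem 3.2.** *Let $p$ be a Lipschitz transition density on $[0,1]^d$. If it is self-calibrating, then for every sensor the risk of Algorithm 2 tends to zero as $\min(n,l)\to\infty$. If it is not, no estimator is consistent for every sensor, even when $p$ is known.*

**Theorem 3.3.** *Let $\mathcal X$ and $\mathcal Z$ be finite, and let $\mathcal K$ be a compact set of regular matrices with nonempty interior. There are $c,C>0$, depending only on $\mathcal K$, $|\mathcal Z|$ and $k_{\mathcal X}$, such that*
$$c\,(n^{-1/6}+l^{-1/2})\le\inf_{\hat m}\ \sup_{P\in\mathcal K,\ G}\mathcal R\le C\,(n^{-1/6}+l^{-1/2}).$$
*Algorithm 1 attains the upper bound. For a fixed sensor with no constant column $G(\cdot,\{z\})$, its risk is $O(n^{-1/2}+l^{-1/2})$.*

For the last result, let $\mathcal X=[0,1]^d$ and $k_{\mathcal X}(x,y)=e^{-\|x-y\|_1}$. Let $\mathcal R_n^*(p)$ be the minimax risk over binary sensors with $1$-Lipschitz $f$, when $p$ is known.

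**Theorem 3.4.**

*(a) For every transition density $p$, there is $C$ such that $\mathcal R_n^*(p)\ge\exp(-C\sqrt{\log n})$ for all large $n$.*

*(b) For every continuous transition density $p'$ and every $\varepsilon>0$, there are a measurable transition density $p$ with $\|p-p'\|_\infty\le\varepsilon$ and a constant $c>0$ such that $\mathcal R_n^*(p)\le\exp(-c\sqrt{\log n})$ for all large $n$.*

For comparison, $n$ i.i.d. state–observation pairs give risk $O(n^{-1/(d+2)})$, by histogram regression and Lemma 6.1. Replacing pairs therefore takes superpolynomially many unlabelled observations in the worst case. For the dynamics in (b), quasi-polynomially many suffice.

## 4 Examples

### 4.1 Two States

Let $\phi$ be the nonconstant eigenfunction of $P$, normalized in $L^2(\mu)$, with eigenvalue $\lambda$. For $f=c+\epsilon\phi$,
$$\Phi_P(f)=\big(\lambda\epsilon^2,\ \lambda^2\epsilon^3\langle\mu,\phi^3\rangle\big).$$
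The chain is regular exactly when $\lambda\ne0$ and $\mu$ is not uniform. The sign of $\epsilon$ first appears at order $\epsilon^3$, which explains the rate $n^{-1/6}$.

### 4.2 An Explicit Chain on the Interval

Split $[0,1]$ recursively in the ratio $1:2$. For each resulting interval $I$, let $h_I$ be the unit-norm, mean-zero function supported on $I$ and constant on its two children. Take distinct nonzero $\lambda_I$ with $\sum_I|\lambda_I|\|h_I\|_\infty^2<1$, and let
$$p(x,y)=1+\sum_I\lambda_Ih_I(x)h_I(y).$$
The projector onto $h_I$ is a norm limit of polynomials in $P$ without constant term. The output law therefore determines $\langle f,h_I\rangle^2$ and $\langle f,h_I\rangle^2\langle f,h_I^2\rangle$.

Suppose $f$ and $f'$ have the same output law, and $f-f'$ integrates to zero on $I$, as it does on $[0,1]$. Then $f-f'$ is orthogonal to $h_I$ or to $h_I^2$. Each of these takes different values on the two children, so $f-f'$ integrates to zero on both. By induction $f=f'$ almost everywhere, and $P$ is self-calibrating.

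### 4.3 Dynamics That Fail

A nontrivial symmetry of the dynamics prevents self-calibration, because composing a sensor with it preserves the output law. A rotation-invariant walk on a circular track is one example. Finite-rank densities on a cube also fail, because their words depend on only finitely many linear functionals of $f$. Theorem 3.1(a) is a statement of topological genericity and does not certify any particular parametric family.

## 5 Conclusion

For generic dynamics in the classes studied here, transitions and unlabelled observations suffice to learn the Bayes smoother of any sensor. State–observation pairs improve the rate: polynomially for finite states, and superpolynomially for continuous states. It remains open whether generic models with additive Gaussian state noise are self-calibrating, and whether smooth dynamics can attain the rate in Theorem 3.4(b).

## 6 Supplementary Materials

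### 6.1 Standard Tools

Constants $c,C$ may change from line to line. The adjoint $P^*$ contracts functions of integral zero by the factor $1-\kappa$ in $L^1$. Two consequences follow.

- Stationary densities satisfy $\|\mu-\tilde\mu\|_\infty\le C\|p-\tilde p\|_\infty$.
- The sliding frequency of an event involving $j$ consecutive observations has mean square error at most $Cj/n$, uniformly over sensors.

Let $\mathcal B$ be the set of measurable $f:\mathcal X\to[0,1]$ with the weak-* topology of $L^\infty$. It is compact and metrizable. If $f_i\to f$ in $\mathcal B$ and $h_i\to h$ in $L^2$, then $f_ih_i\to fh$ weakly. Hence
$$K(f_ih_i)\to K(fh)\ \text{ in }L^2\quad\text{for every compact operator }K. \tag{2}$$
Since $P$ is compact, the probabilities (1) are jointly continuous in $f\in\mathcal B$ and in $p$ with the uniform norm.

The next lemma uses the classical forgetting argument [4].

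**Lemma 6.1.** *Let $\mathcal Z$ be finite and $g(x,z)=G(x,\{z\})$. Let $p,\tilde p$ take values in $[\kappa,1/\kappa]$, and let $\tilde g\ge0$ be bounded. The smoother computed from $\tilde p$ and $\tilde g$ has risk at most*
$$C_\kappa\Big(\|p-\tilde p\|_\infty+\sum_z\|g(\cdot,z)-\tilde g(\cdot,z)\|_1\Big).$$
*Moreover, discarding all but the last $L$ past observations changes the predictive law of the next observation by at most $(1-\kappa^2)^L$ in total variation.*

*Proof.* Consider a law on $\mathcal X^T$ proportional to
$$\mu_1(x_1)\prod_sp_s(x_s,x_{s+1})\prod_sg_s(x_s),$$
where $\mu_1$ and the $p_s$ take values in $[\kappa,1/\kappa]$. It is a Markov chain. Each of its forward and backward kernels dominates $\kappa^2$ times a fixed probability measure, and so contracts total variation by $\rho=1-\kappa^2$. Replacing the early likelihoods by $1$ leaves the later forward kernels unchanged, which proves the last assertion.

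The marginal of $x_s$ is proportional to $wg_s$, where $w$ does not depend on $g_s$ and $\sup w/\inf w\le\kappa^{-4}$. Replacing $g(\cdot,z_s)$ by $\tilde g(\cdot,z_s)$ thus changes this marginal in total variation by at most
$$\kappa^{-4}\,\|g(\cdot,z_s)-\tilde g(\cdot,z_s)\|_1\big/\|g(\cdot,z_s)\|_1 .$$
The bound is trivially valid if $\tilde g(\cdot,z_s)=0$. Since $\Pr(Z_s=z)\le\kappa^{-1}\|g(\cdot,z)\|_1$, its expectation is at most $\kappa^{-5}\sum_z\|g(\cdot,z)-\tilde g(\cdot,z)\|_1$.

Replacing one transition factor, or the initial density, changes the whole law by at most $C\|p-\tilde p\|_\infty$. In either kind of replacement, the effect on $x_t$ is damped by $\rho^j$, where $j$ is the distance from $t$ to the factor. Replace the factors one at a time and sum the geometric series. The distance between kernel means is at most twice the total variation distance. ∎

### 6.2 Proof of Theorem 3.1(a)

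For a bounded function $\psi$ and $\eta>0$, let
$$\mathcal D=\{(f,f')\in\mathcal B^2:|\langle\psi,f-f'\rangle|\ge\eta\}.$$
Let $U_{\psi,\eta}$ be the set of $C^r$ transition densities under which no pair in $\mathcal D$ has equal output laws. It is open, because $\mathcal D$ is compact and (1) is jointly continuous.

The self-calibrating densities are exactly the intersection of the sets $U_{\psi,\eta}$, over rational $\eta$ and over $\psi$ in a countable $L^1$-dense family. The $C^r$ transition densities form a Baire space. It therefore suffices to show that each $U_{\psi,\eta}$ is dense.

**Step 1: a polynomial base kernel.** Approximate a given density in $C^r$ by a polynomial, and subtract a small polynomial in $x$ to restore the normalization. Call the resulting operator $P_0$. Let $E$ be the space of polynomials of degree at most $K$, and let $\Pi$ be the orthogonal projector onto $E$. For large $K$ we have $P_0=\Pi P_0\Pi$.

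Replacing $P_0$ by $(1-t)P_0+t\Pi$ for a suitable small $t$, we may assume that it is invertible on $E$. Its stationary density $\mu$ lies in $E$.

Let $\mathcal D_0$ be the compact set of pairs in $\mathcal D$ with $\langle\mu,f\rangle=\langle\mu,f'\rangle$. Every pair in $\mathcal D_0$ has a nonconstant member.

**Step 2: a probe for one sensor.** Define
$$u_k(f)=(M_f\Pi)^k1,\qquad v_k(f)=(M_f\Pi)^k\mu .$$
For fixed $k$, these functions are bounded uniformly over $f\in\mathcal B$, and they depend weakly continuously on $f$.

Suppose $f$ is nonconstant. If every power of $f$ lay in the finite-dimensional space $E$, then $f$ would be continuous and satisfy a nontrivial polynomial equation. It would then be constant on the connected cube. So there is a least $k$ with $f^k\notin E$, and for this $k$ we have $u_k(f)=f^k$. The same reasoning gives $k'$ with $v_{k'}(f)=\mu f^{k'}\notin E$.

The set of $(\chi,\phi)\in E^\perp\times E^\perp$ with $\|\chi\phi-\psi\|_1<\eta$ is open. It is also nonempty. Indeed, if $\xi_i$ are the Rademacher functions, then $\xi_i^2=1$, $\Pi\xi_i\to0$ and $\Pi(\psi\xi_i)\to0$. We can thus take $\phi=(I-\Pi)\xi_i$ and $\chi=(I-\Pi)(\psi\xi_i)$ with $i$ large.

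The conditions
$$\langle\chi,\phi\rangle\ne0,\qquad \langle v_{k'}(f),\phi\rangle\,\langle\chi,u_k(f)\rangle\ne0 \tag{3}$$
are open and dense in $E^\perp\times E^\perp$. Hence there is a smooth pair $(\chi,\phi)$ satisfying all these requirements. We call $(\chi,\phi,k,k')$ a *probe*.

**Step 3: finitely many biorthogonal probes.** Condition (3) is open in $f$. By compactness, there are finitely many probes $(\chi_j,\phi_j,k_j,k_j')$ and $c>0$ with the following property: for every pair in $\mathcal D_0$, the product in (3) exceeds $c$ in modulus for some member and some probe.

For ordered pairs $i\ne j$, choose smooth functions $\zeta_{ij}$ of unit $L^2$ norm, supported in disjoint balls of volume $\gamma$. Choose them orthogonal to $E$ and to all probe functions. Make the simultaneous replacements
$$\chi_i\leftarrow\chi_i-\sum_{j\ne i}\langle\chi_i,\phi_j\rangle\zeta_{ij},\qquad \phi_j\leftarrow\phi_j+\sum_{i\ne j}\zeta_{ij}.$$
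Now $\langle\chi_i,\phi_j\rangle=0$ for $i\ne j$, while $\langle\chi_j,\phi_j\rangle$ is unchanged.

The corrections to $\chi_j$ and $\phi_j$ have disjoint supports. Thus $\chi_j$, $\phi_j$ and $\chi_j\phi_j$ all change by $O(\sqrt\gamma)$ in $L^1$. For small $\gamma$, the covering property persists with $c/2$ in place of $c$, and so do the inequalities $\|\chi_j\phi_j-\psi\|_1<\eta$.

**Step 4: the perturbation.** Define
$$Q_jh=\frac{\langle\chi_j,h\rangle}{\langle\chi_j,\phi_j\rangle}\,\phi_j,\qquad P=P_0+\sum_j\delta_jQ_j,$$
where the $\delta_j$ are distinct small nonzero reals outside the spectrum of $P_0$. Then $P$ has a smooth transition density arbitrarily close to that of $P_0$, with the same stationary density $\mu$.

The product of any two different summands vanishes, and $P_0$ is invertible on $E$. Hence $\Pi$ and every $Q_j$ are polynomials in $P$ without constant term.

Suppose that $(f,f')\in\mathcal D$ have the same output law under $P$. Then the pair lies in $\mathcal D_0$. After exchanging $f$ and $f'$ if necessary, some probe $j$ satisfies (3) for $f$. Both
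$$\langle v_{k_j'}(f),Q_ju_{k_j}(f)\rangle\quad\text{and}\quad\langle v_{k_j'}(f),Q_jM_fQ_ju_{k_j}(f)\rangle$$
are words, so they take the same values for $f'$. The first is nonzero, and the second divided by the first equals $\langle\chi_j\phi_j,f\rangle/\langle\chi_j,\phi_j\rangle$.

It follows that $\langle\chi_j\phi_j,f-f'\rangle=0$, and so $|\langle\psi,f-f'\rangle|<\eta$. This contradicts $(f,f')\in\mathcal D$. Hence $P\in U_{\psi,\eta}$. ∎

### 6.3 Proof of Theorem 3.1(b)

**Almost every matrix is regular.** Each independence condition in (A)–(C) says that a certain determinant, rational in $R$, is nonzero. To see that none vanishes identically, take $R=I+\epsilon\mathbf 1\mathbf 1^\top$. Then
$$F_{kk}(a)=a_k+O(\epsilon),\qquad \epsilon^{-1}F_{jk}(a)=a_j-a_k+O(\epsilon)\quad(j\ne k).$$
In case (A), vanishing of the limiting forms forces $a_0=0$ and then every $a_k=0$. In cases (B) and (C), it forces $a_0=0$, then $a_j=0$, and then every $a_k=0$. So all the determinants are nonzero for small $\epsilon\neq0$. Rescaling the rows of $R$ makes column $0$ equal to $1$ without changing $F$.

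The complex pairs $(R,\lambda)$ with this normalization form an irreducible variety of dimension $S(S-1)+(S-1)$. The pairs violating a condition form a proper subvariety. It is invariant under rescaling the other $S-1$ columns of $R$, an operation that leaves $P$ unchanged. Its image therefore has dimension less than $S(S-1)$, the dimension of $\{P:P1=1\}$.

Matrices with a zero or repeated eigenvalue also lie in a proper algebraic subset. The real points of these sets have Lebesgue measure zero. Openness follows from the continuity of simple eigenvalues and their eigenvectors.

**Identification.** Regard $\Phi_P$ as a map on $\mathbb R^S$ modulo constants, with quotient norm $|\cdot|$. Since $\langle\mu,f\rangle$ is observed, the following lemma completes the proof.

**Lemma 6.2.** *Let $\mathcal K$ be a compact set of regular matrices. For $P\in\mathcal K$, $a,a'\in[-1,1]^S$ and $\beta=\max(|a|,|a'|)$,*
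$$\beta^2|a-a'|\le C\,|\Phi_P(a)-\Phi_P(a')| .$$

*Proof.* Take $a$ centred, so that $F_{00}(a)=0$. The entries of $\Phi_P(a)$ are $\sum_j\lambda_j^sb_j$ and $\sum_{j,k}\lambda_j^s\lambda_k^ut_{jk}$, where
$$b_j=F_{0j}F_{j0},\qquad t_{jk}=F_{0j}F_{jk}F_{k0}\qquad(j,k\ge1).$$
The Vandermonde matrix $(\lambda_j^s)$ is invertible, so $\Phi_P(a)$ determines $(b,t)$ linearly.

If $a\ne0$, condition (B) shows that $(F_{jk}F_{k0})_{k\ge1}\ne0$ for every $j$. Hence row $j$ of $t$ vanishes exactly when $F_{0j}(a)=0$. Likewise, by (C), column $j$ vanishes exactly when $F_{j0}(a)=0$. Both equivalences also hold for $a=0$.

*Injectivity.* Let $a$ and $a'$ be centred and have the same $(b,t)$. For each $j$, one of three cases holds:

- $F_{0j}$ vanishes on both;
- $F_{j0}$ vanishes on both;
- $b_j\neq0$ and $F_{jj}(a)=t_{jj}/b_j=F_{jj}(a')$.

Condition (A) gives $a=a'$.

*Injectivity of the derivative.* Let a centred $h$ lie in the kernel of the derivative at $a\ne0$. If $F_{0j}(a)=0$, differentiating row $j$ gives $F_{0j}(h)=0$. If $F_{j0}(a)=0$, differentiating column $j$ gives $F_{j0}(h)=0$. Otherwise, differentiating $t_{jj}=b_jF_{jj}$ gives $F_{jj}(h)=0$. Again (A) gives $h=0$.

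We claim that $|a-a'|\le C|\Phi_P(a)-\Phi_P(a')|$ whenever $P\in\mathcal K$ and $\beta=1$. Otherwise, a violating sequence has a convergent subsequence. Distinct limits of $a$ and $a'$ contradict injectivity. Equal limits have norm one and contradict injectivity of the derivative.

The entries of $\Phi_P$ are homogeneous of degree two or three. Rescaling by $\beta$, which is bounded, proves the lemma. ∎

### 6.4 Proof of Theorem 3.2

Let $\theta=(p,G)$ be the true model, with $P$ self-calibrating.

**Step 1: $\Delta(\theta_i,\theta)\to0$ implies $d_j(\theta_i,\theta)\to0$ for each $j$.** The laws of $T$ consecutive states under $p_i$ and $p$ differ by at most $T\|J_i-J\|_1$ in total variation. We may therefore replace $p_i$ by $p$.

Fix a cell $A$. By continuity of (1), every weak-* limit point of $G_i(\cdot,A)$ has the same binary output law as $G(\cdot,A)$. Self-calibration and compactness give $G_i(\cdot,A)\to G(\cdot,A)$ in $\mathcal B$.

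The joint density of $X_0$ and a window value $w$ is the product of a forward message, a factor $G_i(\cdot,A)$, and a backward message. The messages are uniformly bounded and converge in $L^2$ by (2). The density thus converges weakly in $L^2$. The map $h\mapsto\int k_{\mathcal X}(\cdot,x)h(x)\,dx$ is Hilbert–Schmidt, so $V_i(w)\to V(w)$ in norm.

**Step 2: estimation error.** Since $J$ is Lipschitz, the histogram has expected $L^1$ error $O(N^{-1/(4d)})$. The weighted error of the frequencies has expectation $O(n^{-1/2})$. With probability tending to one, $\theta$ thus satisfies the strict inequality defining $\mathcal C$.

On this event, $\theta$ is in the closure of $\mathcal C$ for every $d_j$, and all of $\mathcal C$ is within $\Delta$-distance $2/\log N$ of $\theta$. By Step 1, $\hat\jmath\to\infty$ in probability. The selected model $\theta'$ satisfies $d_{\hat\jmath}(\theta',\theta)\le1/\hat\jmath$.

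Since $\|V'(w)\|\le\nu'(w)$, with the convention $0/0=0$ we have
$$\sum_w\nu(w)\Big\|\frac{V'(w)}{\nu'(w)}-\frac{V(w)}{\nu(w)}\Big\|\le d_{\hat\jmath}(\theta',\theta).$$
The same bound holds for shorter windows, because marginalizing can only reduce the sum defining $d_j$.

**Step 3: approximation error.** For $a,b\in\{0,1,\dots,\infty\}$, put
$$e(a,b)=\mathbb E\,\big\|\mathbb E[k_{\mathcal X}(\cdot,X_0)\mid Z_{-a:b}]\big\|^2 .$$
Define $e_j(a,b)$ in the same way, conditioning only on $[Z_s]_j$ for $-\min(a,j)\le s\le\min(b,j)$. The mean square approximation error is $e-e_j$.

By martingale convergence, $e$ is continuous on the compact space $\{0,1,\dots,\infty\}^2$, and the continuous functions $e_j$ increase to it. Dini's theorem gives uniform convergence. By stationarity, the approximation error tends to zero uniformly in $t$ and $T$. The loss is bounded by $2$, so Steps 2 and 3 give $\mathcal R\to0$.

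**Necessity.** If $P$ is not self-calibrating, there are binary sensors $f\ne f'$ with the same output law. All data then have the same distribution under both. The event $Z_1=1$ has positive probability, and the corresponding posteriors $\mu f/\langle\mu,f\rangle$ and $\mu f'/\langle\mu,f\rangle$ differ. The kernel is characteristic, so no estimator is consistent for both. ∎

### 6.5 Proof of Theorem 3.3

**Upper bound.** Let $\eta=\|\hat P-P\|$, and let $\delta$ be the largest error among the $\hat c_z$ and $\hat\Phi_z$. Then $\mathbb E\eta^2\le C/l$ and $\mathbb E\delta^2\le C/n$. We may assume that $\eta$ is below a small constant, since the complementary event has probability $O(1/l)$. In that case
$$|\Phi_{\hat P}(a)-\Phi_P(a)|\le C\eta|a|^2\qquad\text{for }a\in[-1,1]^S.$$

Fix $z$, and let $f=G(\cdot,\{z\})$ and $\beta=\max(|f|,|\hat a_z|)$. The vector $f-\langle\hat\mu,f\rangle$ is feasible in Step 3 of the algorithm. Therefore
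$$|\Phi_P(\hat a_z)-\Phi_P(f)|\le2\delta+C\eta\beta^2 .$$
Lemma 6.2 gives
$$|\hat a_z-f|\le\min\{2\beta,\ C\eta+C\delta/\beta^2\}\le C(\eta+\delta^{1/3}). \tag{4}$$
The $\hat\mu$-mean of $\hat c_z+\hat a_z-f$ is $O(\delta+\eta)$, which controls the constant component. Lemma 6.1 now gives the upper bound. If $|f|>0$ for every $z$, using $\beta\ge|f|$ in (4) gives the faster rate.

**Lower bound in $n$.** Fix $P\in\mathcal K$ and label two observation symbols $\pm1$. Take $a$ with $\langle\mu,a\rangle=0$ and $\|a\|_\infty=\epsilon\le1/2$. We compare the sensors $(1+za(x))/2$ and $(1-za(x))/2$.

Under the first, write the predictive state density as $\mu+e_t$. Then $e_1=0$, and Bayes' rule gives
$$e_{t+1}=P^*(e_t+z_t\mu a+r_t),\qquad \int r_t=0,\quad\|r_t\|_1\le C\epsilon\|e_t\|_1 .$$
Contraction yields first $\|e_t\|_1\le C\epsilon$, and then
$$e_t=\sum_{s<t}z_s(P^*)^{t-s}(\mu a)+O(\epsilon^2),$$
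uniformly in $t$ and the observations.

The predictive mean of $Z_t$ is $\langle e_t,a\rangle$. It is thus even in $a$ up to an error $O(\epsilon^3)$. All predictive probabilities lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between the two training laws is at most $Cn\epsilon^6$.

For $T=1$, the test symbol is uniform under both sensors, and the posteriors are $\mu(1\pm za)$. Their kernel means are at distance at least $c\epsilon$. Le Cam's two-point bound, with $\epsilon$ a small multiple of $n^{-1/6}$, gives risk at least $cn^{-1/6}$.

**Lower bound in $l$.** Take a constant sensor, so that the smoothing distribution is $\mu$. Take $P$ in the interior of $\mathcal K$. Mix it, with weight $cl^{-1/2}$, with a kernel whose rows all equal a fixed distribution different from $\mu$. The stationary law moves by order $l^{-1/2}$, while the divergence between the transition samples stays bounded. Le Cam's bound applies again. ∎

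### 6.6 Proof of Theorem 3.4(a)

We again compare the sensors $(1\pm za)/2$, with $z\in\{-1,1\}$.

**Choice of $a$.** Fix an integer $k\ge1$. The Hilbert–Schmidt norm of $P$ is at most $1/\kappa$. Truncating its singular value decomposition gives
$$P=B+A,\qquad Bh=\sum_{i\le4^k}\sigma_i\langle u_i,h\rangle v_i,\qquad\|A\|\le\kappa^{-1}2^{-k}.$$
Let $D=2^{5k+4}$, and let $a$ range over the sphere
$$a(x)=\sum_{j=1}^Dc_j\cos(2\pi jx_1),\qquad \|c\|_2=(7D^2)^{-1}.$$
Every such $a$ is $1$-Lipschitz and satisfies $\|a\|_\infty\le1/2$.

Write $N_z=M_{1+za}$. Consider $\langle\mu,a\rangle$ together with all the numbers
$$\langle u,N_{z_1}AN_{z_2}\cdots AN_{z_j}v\rangle, \tag{5}$$
where $1\le j\le k$, $z\in\{\pm1\}^j$, $u\in\{\mu,u_1,\dots,u_{4^k}\}$ and $v\in\{1,v_1,\dots,v_{4^k}\}$.

These are at most $1+(4^k+1)^22^{k+1}\le D-1$ continuous real functions on a sphere of dimension $D-1$. By the Borsuk–Ulam theorem, there is an $a$ at which they all take the same values as at $-a$. In particular, $\langle\mu,a\rangle=0$.

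**The output laws are close.** A block of $j\le L$ observations has probability
$$2^{-j}\langle\mu,N_{z_1}PN_{z_2}\cdots PN_{z_j}1\rangle.$$
Expand each $P$ as $B+A$. A term with fewer than $k$ factors $A$ splits, at its factors $B$, into a fixed polynomial in the numbers (5). Such a term is the same for $a$ and $-a$. The remaining terms total at most $C^L2^{-k^2}$ in modulus.

Block probabilities are at least $4^{-L}$. The two predictive probabilities given at most $L-1$ past symbols therefore differ by at most $C^L2^{-k^2}$, after enlarging $C$. Lemma 6.1 and sequential coupling bound the total variation distance between the training laws by
$$n\big(C^L2^{-k^2}+2(1-\kappa^2)^{L-1}\big).$$
Choose $L=\lceil C_1\log n\rceil$ and then $k=\lceil C_2\sqrt{\log n}\rceil$, with constants large enough to make this at most $1/2$.

**The posteriors are separated.** For $T=1$, the test symbol is uniform and the posteriors are $\mu(1\pm za)$. The RKHS of the Laplacian kernel is, with an equivalent norm, the tensor product of $d$ copies of $H^1[0,1]$. Hence $\|a\|_{\mathcal H}\le CD\|a\|_2$. Testing against $a$ shows that the two kernel means are at distance at least
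$$2\langle\mu,a^2\rangle/\|a\|_{\mathcal H}\ge cD^{-3}.$$
Le Cam's bound gives $\mathcal R_n^*(p)\ge c\,2^{-15k}\ge\exp(-C\sqrt{\log n})$. ∎

### 6.7 Proof of Theorem 3.4(b)

The perturbation stores information in remote binary digits of the state, which a Lipschitz sensor barely sees. The gaps in a word then select one Walsh coefficient of $f$.

**Step 1: the base chain.** List the binary digits of the $d$ coordinates cyclically, as $\pm1$-valued functions $\xi_1,\xi_2,\dots$. Their finite products are the Walsh functions. Let $\Pi_j$ be conditional expectation given the first $j$ digits. For $1$-Lipschitz $f$,
$$\|f-\Pi_jf\|_\infty\le C2^{-j/d}. \tag{6}$$

By uniform continuity and Theorem 3.1(b), there are $K\ge1$ and a regular chain on the $2^K$ cells of the first $K$ digits whose density $p_0$ is within $\varepsilon/2$ of $p'$. Thus $P_0=\Pi_KP_0\Pi_K$. Let $\mu$ be its stationary density, and let $\lambda>0$ be the least modulus of its $2^K$ eigenvalues.

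**Step 2: the perturbation.** A *scale* is a power $m$ of $4$ with $m>K$. Let $\mathcal W_m$ be the Walsh basis of the range of $\Pi_m-\Pi_K$.

For each scale $m$, choose distinct digits with indices in $(8^m,8^{m+1}]$, called its *markers*. They are denoted $\delta_1,\dots,\delta_{m-1}$ and $\sigma_s,\tau_s$, where $s$ runs over binary strings of length $|s|\le m$. For $|s|=m$, put $w_s=\prod_{i\le m}\xi_i^{s_i}$.

The *arrows* of scale $m$ join Walsh functions as follows, for all $u\in\mathcal W_m$:

1. $u\to u\delta_1\to\dots\to u\delta_{m-1}\to u\sigma_\emptyset$, a *delay line* of $m$ arrows;
2. $\sigma_s\to\tau_{s0}\to\tau_{s1}$, for $|s|<m$;
3. $u\tau_s\to u\sigma_s$, for $1\le|s|\le m$;
4. $\sigma_s\to w_s$, for $|s|=m$ with $w_s\in\mathcal W_m$.

There are at most $4^{m+1}$ arrows of scale $m$. Let $\theta_m=\gamma8^{-m}$, and let $W$ be the operator with kernel
$$\sum_m\theta_m\sum_{w\to w'\text{ of scale }m}w'(x)\,w(y).$$
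This kernel is bounded by $\gamma$. Fix $0<\gamma\le\frac12\min(\varepsilon,\inf p_0,\lambda)$, and set $P=P_0+W$.

Both ends of every arrow involve a digit beyond the $K$th. Hence $W\Pi_K=\Pi_KW=0$. So $P$ has a transition density within $\varepsilon$ of $p'$, its stationary density is $\mu$, and $P^g=P_0^g+W^g$ for $g\ge1$.

**Step 3: words that read off coefficients.** Let $r_m$ be the polynomial of degree less than $2^K$ that interpolates $z^{-m-1}$ at the eigenvalues of the base chain. Put
$$q_m(z)=z^m-z^{2m+1}r_m(z).$$
Then $q_m(P)=q_m(W)$, and the moduli of the coefficients of $q_m$ sum to at most $C^m$.

For $e\in\{0,1\}$ let $B_e=M_fPM_fP^{1+e}$. For $w_s\in\mathcal W_m$, define the word
$$Y_s(f)=\big\langle\mu f,\ P\,B_{s_m}\cdots B_{s_1}M_f\,q_m(P)f\big\rangle .$$

*Claim.* If $f$ depends only on the first $8^m$ digits, and $b=(\Pi_m-\Pi_K)f$, then
$$Y_s(f)=\theta_m^{\,3m+1+\sum_is_i}\ \|b\|_2^{2m+2}\,\langle\mu b,w_s\rangle. \tag{7}$$

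To prove the claim, expand the word as an absolutely convergent sum over paths of Walsh functions, reading from right to left. We use two facts.

- Multiplication by $f$ cannot alter a marker of scale $m$ or larger.
- A Walsh function whose largest marker has scale $j$ is annihilated by $P_0$. Under $W$, it can only follow an arrow of scale $j$ or enter the delay line of a larger scale.

First consider the uninterrupted run of arrows coming from $q_m(W)$. It starts with no marker of scale $m$ or larger. By the list of arrows, it consists of the following parts, in order and each possibly empty:

- arrows of type 4, at strictly decreasing scales below $m$;
- at most two arrows of type 2 or 3, at a scale below $m$;
- portions of delay lines, at strictly increasing scales.

The number of its arrows with scale below $m$ is at most $2+\sum_{j<m}(j+1)<m$, where the sum is over scales. A run of length $m$ has therefore entered a delay line of scale at least $m$. A run of length at least $2m+1$ has entered one of scale greater than $m$.

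Let $j\ge m$ be the largest scale that the whole path enters. The path contributes to the inner product with $\mu f$ only if its marker of scale $j$ is removed. This requires an arrow of type 4 and scale $j$.

Between the end of that delay line and this arrow, the path needs at least $2j+1$ multiplications. One turns $u\sigma_\emptyset$ into $\sigma_\emptyset$. At each of the $j$ levels, one turns a marker $\tau$ into $u\tau$ and another turns $u\sigma$ into $\sigma$.

The word has exactly $2m+1$ multiplications between $q_m(P)$ and its leftmost $P$. Hence $j=m$, and every one of these multiplications is used as described. Moreover, the initial run has length $m$ and is the complete delay line of scale $m$.

The path is now forced, apart from $m+1$ independent choices of $u\in\mathcal W_m$. Each $u$ is created by one factor $f$ and removed by the next, so summing over it gives $\sum_u\langle f,u\rangle^2=\|b\|_2^2$. The gap $1+s_i$ appends the bit $s_i$, and so the last arrow ends at $w_s$. The total number of arrows is $3m+1+\sum_is_i$.

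Finally, $\mu w_s$ lies in the range of $\Pi_m-\Pi_K$, so $\langle\mu f,w_s\rangle=\langle\mu b,w_s\rangle$. This proves (7).

**Step 4: estimating the fine part.** Now let $f$ be $1$-Lipschitz. Replacing $f$ by $\Pi_{8^m}f$ leaves $b$ unchanged. By (6), it changes $Y_s$ by at most $C^m2^{-8^m/d}$. Sliding frequencies estimate $Y_s$ with root mean square error at most $C^mn^{-1/2}$.

The function $\mu b$ lies in the span of $\mathcal W_m$, and $\mu$ is known and bounded below. So (7) gives an estimator $\hat y$ of $y=\|b\|_2^{2m+2}b$ with
$$\mathbb E\|\hat y-y\|_2\le C_0^{m^2}\big(n^{-1/2}+2^{-8^m/d}\big)$$
for a constant $C_0>1$. Take $m$ to be the largest scale with $C_0^{m^2}\le n^{1/4}$. Then $m\asymp\sqrt{\log n}$, and the bound is at most $2n^{-1/4}$ for large $n$.

Define $\hat b$ by $\|\hat b\|_2^{2m+2}\hat b=\hat y$. In any real Hilbert space, for $\alpha\ge1$,
$$\big\langle\|b\|^\alpha b-\|b'\|^\alpha b',\ b-b'\big\rangle\ge\tfrac12\big(\|b\|^\alpha+\|b'\|^\alpha\big)\|b-b'\|^2\ge2^{-\alpha}\|b-b'\|^{\alpha+2}.$$
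Taking $\alpha=2m+2$ and applying the Cauchy–Schwarz and Jensen inequalities gives
$$\mathbb E\|\hat b-b\|_2\le2\,(2n^{-1/4})^{1/(2m+3)}\le e^{-c\sqrt{\log n}}.$$

**Step 5: estimating the coarse part.** The entries of $\Phi_{P_0}(\Pi_Kf)$ are fixed polynomials in finitely many numbers of the form
$$\langle\mu,f\rangle,\qquad\langle\mu f,P_0^gf\rangle,\qquad\langle\mu f,P_0^g(fP_0^{g'}f)\rangle .$$
For each $g$ needed, choose a polynomial $z^mr(z)$, with $\deg r<2^K$, that equals $z^g$ at the eigenvalues of the base chain. Its coefficients are $O(\lambda^{-m})$. Since $\gamma\le\lambda/2$, its value at $P$ is $P_0^g+O(2^{-m})$ as an operator on $L^\infty$.

The corresponding empirical words therefore estimate $\Phi_{P_0}(\Pi_Kf)$ with mean error $O(2^{-m}+C^mn^{-1/2})$. Least squares and Lemma 6.2, as in (4), recover $\Pi_Kf$ with mean error of the order of the cube root of this quantity.

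Add this estimate to $\hat b$ and clip the sum to $[0,1]$, obtaining $\hat f$. Together with (6) at $j=m$, Steps 4 and 5 give
$$\mathbb E\|\hat f-f\|_1\le e^{-c\sqrt{\log n}}$$
for all large $n$, uniformly over $1$-Lipschitz sensors. Lemma 6.1 transfers this bound to the smoothing risk. ∎
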